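# An Exactly Incentive Compatible Iterative Mechanism for Market Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcia, Khatami, Eksin and Sezer proposed an iterative mechanism for coupling electricity markets. Their main theorem states that it converges to the jointly optimal dispatch if the market operators report truthfully. They show truthful reporting to be an equilibrium only approximately, and only against a restricted class of deviations. We give a mechanism that converges in an *exact* equilibrium, at a geometric rate. For any accuracy $\varepsilon$, it stops at a feasible tieline schedule whose cost is within $\varepsilon$ of the optimum, and no operator can gain anything from any unilateral deviation. The mechanism starts with a public random draw, and both guarantees hold for every value of the draw. With $m$ boundary variables, the expected number of iterations is $O(m\log(1/\varepsilon)+m^2\log^2 m)$ for a fixed feasibility margin. For general convex costs, the first term is unavoidable with pointwise quotes of the kind we use, even if incentives are ignored.

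## 1 Introduction

Neighboring electricity markets can lower their total cost by trading over tielines. Each operator keeps its network and cost data private, so the trades are usually found by iteration. A coordinator proposes terms, each operator solves its own dispatch problem, and the answers determine the next proposal. Such a procedure has to converge, and the operators must have a reason to answer honestly.

Garcia et al. [1] treat these two requirements in turn. Their Theorem 1 states that flows, angles and prices converge to those of the joint DC optimal power flow (DC-OPF), assuming that each area reports according to its own strictly convex costs. No rate is given. Their Theorem 2 supports the assumption in part: an area that imitates another strictly convex cost function gains at most an amount that vanishes in the limit. Any actual run stops after finitely many iterations, and truthful reporting need not then be a best response. If an area responds by deviating, the convergence theorem no longer applies.

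In this paper we close that gap. We construct a mechanism in which truthful reporting is an exact ex post equilibrium at every accuracy, against arbitrary adaptive deviations. In that equilibrium flows, angles and prices converge to the joint optimum, and the cost error falls geometrically (Theorem 1). Costs need only be convex, and the size of the internal networks does not enter the iteration bound. Compared with the cutting plane method for obedient operators, exactness costs an additive term that is independent of $\varepsilon$.

The mechanism adds to the total cost a very small random charge for each binary digit of the schedule (Section 3). The original problem generally cannot be solved exactly by finitely many pointwise quotes. We show that the perturbed problem can, and with few quotes on average (Section 4). Transfers based on marginal contributions then align each area exactly with the perturbed objective (Section 5).

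There are three qualifications. A quote carries one more number than in [1], namely the dispatch cost, which [1] estimates from prices. Exact feasibility requires some slack at the initial operating point, and Remark 1 treats the case without slack. Finally, we count iterations rather than the coordinator's arithmetic, and the count is an expectation over the draw.

## 2 Literature Review

Parkes and Shneidman [2] showed that Vickrey–Clarke–Groves (VCG) transfers make it an ex post equilibrium to follow a distributed algorithm that returns an exact optimum. Tanaka, Farokhi and Langbort [3] observed that continuous problems are solved only approximately in finite time, and for that reason introduced asymptotic incentive compatibility. The guarantee in [1] is of this kind, as is the recent one in [4]. VCG payments are also combined with distributed solvers in [5], [6]. For linear or quadratic costs there are decompositions that terminate exactly, such as [7]. Their iteration counts depend on the internal networks, and they do not cover general convex costs.

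A standard route to exact incentives is to fix a range of outcomes and optimize exactly over it [8]. With a uniform grid as the range, this is convex integer minimization, which takes a number of queries exponential in $m$ in the worst case [9]. Randomized designs such as [10], [11] are truthful in expectation, which presumes risk-neutral participants who do not see the draw.

Closest to our construction is Vöcking's multi-unit auction [12], which is truthful for every draw. It perturbs the bids by random noise and by a bonus for trailing binary zeros, and our digit charge adapts that idea. Each valuation in [12] depends on a single quantity, and the running time is polynomial in the inverse size of the perturbation. Here the costs depend jointly on $m$ variables, the constraints are private, and the dependence on the accuracy is logarithmic. We obtain this by giving each coordinate its own scale and by shifting the grids at random. The use of random weights to avoid ties goes back to the isolation lemma [13].

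Our subroutines are classical. We use the center of gravity method [14] and its price certificates [15]. The rounding step grows a simplex as in [16], while shrinking an outer set as in [17].

## 3 Tieline Scheduling and Pricing

### 3.1 Centralized DC-OPF

There are $A$ areas. Suppose that $m+1$ buses are endpoints of tielines, and take one of them as the reference. A *schedule* $x\in\mathbb R^m$ lists the changes in the other boundary angles, measured from the point at which the individual markets have cleared. It determines linearly the change $u_a=M_ax$ in the tieline flows and boundary angles of area $a$.

Let $f_a(u_a)$ be the least generation cost $\sum_g C_{a,g}(P_{a,g})$ at which area $a$ can accommodate $u_a$, subject to nodal balance, generation limits and internal line limits. Set $f_a(u_a)=+\infty$ if it cannot. The functions $C_{a,g}:\mathbb R\to\mathbb R$ are convex and the constraints are linear. Hence $f_a$ is closed and convex, and it has a subgradient wherever it is finite. Only area $a$ knows $f_a$.

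Let $X$ be the public polytope defined by the tieline limits and by a box whose interior contains all feasible schedules. The centralized DC-OPF is

$$
F^*=\min_x F(x),\qquad F(x)=\sum_a f_a(M_ax)\ \text{ for }x\in X,
$$

with $F=+\infty$ outside $X$. Its dual function is

$$
D(p)=\min_{x\in X}\sum_a\langle p_a,M_ax\rangle+\sum_a\inf_u\,\{f_a(u)-\langle p_a,u\rangle\}.
$$

The maximum of $D$ is $F^*$. The maximizers are the multipliers of the constraints $u_a=M_ax$, and their flow components are the locational marginal prices at the boundary buses.

**Assumption (initial slack).** Units are chosen so that $X\subseteq[-\frac14,\frac14]^m$ and $0\le F\le1$ wherever $F$ is finite. For a known $r>0$, $F$ is finite on the Euclidean ball of radius $r$ about $0$.

**Remark 1.** If the areas have no slack, let them settle imbalances at a price $\Gamma$ that exceeds every component of an optimal multiplier in absolute value. This replaces $f_a(u)$ by $\min_{u'}\{f_a(u')+\Gamma\|u-u'\|_1\}$, an exact penalty that leaves the optimal schedules unchanged. The assumption then holds whenever no tieline is initially congested, and our results apply to the penalized costs.

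### 3.2 Quotes

In one *iteration* the coordinator posts a schedule $x$ and each area returns a *quote*. A truthful quote consists of $f_a(M_ax)$ and a subgradient, which the area reads from its own DC-OPF. If that problem is infeasible, the quote is a linear inequality that holds on the domain of $f_a$ and fails at $M_ax$. A truthful area chooses among valid quotes by a fixed rule.

Consider a sublevel set $K=\{x\in H:F(x)\le\ell\}$ in an affine subspace $H$ of dimension $k$. One iteration either confirms that a given point lies in $K$ or separates it from $K$. A *$\kappa$-frame* of $K$ is a point $z$ and a $k$-dimensional ellipsoid $E$ centered at the origin such that

$$z+E\subseteq K\subseteq z+\kappa E.$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Suppose that quotes are truthful and that a $\kappa$-frame of $K$ is known, with $k\ge1$ and $\kappa\ge2$.*

*(a) A $32k^3$-frame can be found in $O(k\log(k\kappa))$ iterations.*

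*(b) Let $h$ be $F$ or a linear function, and let $0<\theta\le\frac12$. A point $y\in K$ with $h(y)\le\min_Kh+\theta(\max_Kh-\min_Kh)$ can be found in $O(k\log(k\kappa/\theta))$ iterations.*

**Lemma 2.** *Let a $\kappa$-frame of $K$ be known, and let $K$ contain a $k$-dimensional Euclidean ball of radius $b$.*

*(a) Suppose that $y\in K$, that $F\le F(y)+\eta$ on $K$, and that $0<\gamma\le\eta$. Then $\{x\in K:F(x)\le F(y)+\gamma\}$ has a known $(2\kappa\eta/\gamma)$-frame and contains a ball of radius $b\gamma/\eta$.*

*(b) Let $I$ be the range of $x_i$ on $K$, with length $|I|>0$. Suppose that $y^\pm\in K$ and $y_i^-+\rho|I|\le t\le y_i^+-\rho|I|$ for some $\rho>0$. Then $\{x\in K:x_i=t\}$ has a known $(2\kappa/\rho)$-frame and contains a $(k-1)$-dimensional ball of radius $\rho b$.*

### 3.3 A Charge on Digits

Fix $\varepsilon\in(0,\frac12]$ and put $\Lambda=\log_2(1/(r\varepsilon))$. Let $L$ be the least integer with

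$$L\ge64,\qquad L\ge\Lambda+17m^2\log_2L. \tag{1}$$

Then $L\ge m$ and $\log L=O(\log(m+\Lambda))$. Set

$$\delta=L^{-5},\qquad \rho_0=L^{-8m},\qquad \Delta_i=\frac\varepsilon3\,\delta^{\,i-1}.$$

The *draw* consists of independent uniform random variables

$$s_i\in[0,1],\qquad w_i\in\Big[\frac{\Delta_i}{8L},\frac{\Delta_i}{4L}\Big],\qquad i=1,\dots,m.$$

It may be announced before the first iteration.

Define the nested grids $G_{i,j}=s_i+2^{-j}\mathbb Z$ for $j\ge0$. The *digit count* $d_i(t)$ is the least $j$ with $t\in G_{i,j}$. If $d_i(t)=j\ge1$, both neighbors of $t$ in $G_{i,j}$ have fewer digits than $t$. The admissible schedules are $S=\prod_iG_{i,L}$, and for $x\in S$ we put

$$\chi(x)=\sum_iw_id_i(x_i),\qquad \Phi(x)=F(x)+\chi(x).$$

The charges on coordinates $i,\dots,m$ satisfy

$$0\le\sum_{j\ge i}w_jd_j(x_j)\le\Delta_i/2. \tag{2}$$

The mechanism minimizes $\Phi$ over $S$ exactly. On rare draws it uses the following slow method, which is described in the Appendix.

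**Lemma 3.** *With truthful quotes, a minimizer of $\Phi$ over $S$ can be found in at most $L^{2m+2}$ iterations.*

### 3.4 The Iterative Mechanism

The coordinator fixes the coordinates one at a time and branches when two choices are nearly tied. A *node* of depth $i$ consists of:

- an affine subspace $H$, obtained by fixing each $x_j$ with $j<i$ at a point of $G_{j,L}$;
- a level $\ell\in[F_H+\Delta_i,\ F_H+2\Delta_i]$, where $F_H=\min_HF$;
- a frame of $K=\{x\in H:F(x)\le\ell\}$.

Nodes of depth $m+1$ are single schedules, called *leaves*.

**Initialization.** Apply Lemma 1(b) to $F$ on $\{F\le1\}$, with $\theta=\Delta_1$ and the $(\sqrt m/r)$-frame given by the assumption. Let $y$ be the resulting point. The root has level $F(y)+\Delta_1$, and Lemma 2(a) with $\eta=1$ supplies its frame.

The quotes received so far define polyhedral functions $\hat f_a\le f_a$. Here $\hat f_a$ is the maximum of the reported tangent planes, restricted to the set cut out by the reported inequalities. The coordinator publishes prices $p$ that maximize the dual function formed with $\hat f_a$ in place of $f_a$.

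**Processing a node of depth $i\le m$.** Write $\Delta=\Delta_i$, $\gamma=\Delta_{i+1}$ and $w=w_i$. Let

$$\varphi(t)=\min\{F(x):x\in H,\ x_i=t\}.$$

This function is convex, and $I=\{\varphi\le\ell\}$ is the range of $x_i$ on $K$. Each search below uses Lemma 1(b), or a single iteration when the set searched is a point.

1. (Locating the minimum.) Improve the frame by Lemma 1(a). Find $y^0\in K$ with $F(y^0)\le F_H+\gamma$. By approximately minimizing $\pm x_i$, find $\lambda\in[|I|/2,|I|]$. Let $n$ be the least integer with $2^{-n}\le\lambda/(32L)$.

2. (Locating the ends.) For $\rho=\frac14,\frac18,\dots$, find $y^-,y^+\in K$ whose $i$-th coordinates lie within $\rho|I|$ of the lower and upper ends of $I$. Stop when no point of $G_{i,n}$ lies within $2\rho\lambda$ of $y_i^-$ or $y_i^+$. If $\rho$ falls below $\rho_0$, abandon the tree and use Lemma 3.

3. (Scoring.) Call $t\in[y_i^-,y_i^+]$ a *candidate* if, for some $j\le n$, it is the largest point of $G_{i,j}$ not above $y_i^0$ or the smallest not below $y_i^0$. For each candidate, frame the section $\{x\in K:x_i=t\}$ by Lemma 2(b). Find a point $y^t$ in it with $F(y^t)\le\varphi(t)+\gamma$. The score of $t$ is $\sigma(t)=F(y^t)+wd_i(t)$.

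4. (Branching.) Each candidate with $\sigma(t)\le\min\sigma+4\gamma$ becomes a child. The child has $x_i=t$, level $F(y^t)+\gamma$, and the frame given by Lemma 2(a) with $\eta=2\Delta$.

**Settlement.** The coordinator selects a leaf with the least $\Phi$, or the output of Lemma 3. It posts that schedule once more and pays the transfers defined in Section 5.

False quotes may make a step impossible, produce $n>L$, push a subroutine beyond its iteration bound, or end in a schedule that is declared infeasible. In these cases the outcome is *no coupling*, which means $x=0$ with $\chi$ set equal to $\varepsilon$. The mechanism therefore stops under any reports, and its outcome is either a point of $S\cap X$ or no coupling.

## 4 Convergence Analysis

In the three preliminary results below, all quotes are truthful. The first shows that a node discards only values that lose by a clear margin. At a node of depth $i\le m$, put $v(t)=\varphi(t)+wd_i(t)$ for $t\in G_{i,L}$, and let $v_*=\min v$.

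**Lemma 4.** *For every draw, each node of depth $i\le m$ has $n\le L$. Unless the tree is abandoned, the children of the node are valid nodes whose sublevel sets lie in $K$. Moreover, every $t\in G_{i,L}$ that does not become a child has $v(t)>v_*+3\gamma$.*

*Proof.* We use induction on the depth. By Lemma 2, the sublevel set of the root contains a ball of radius $r\varepsilon/3$. Passing to a child multiplies this radius by at least $\rho_0\delta/2\ge L^{-14m}$. Since $\lambda\ge|I|/2$, it follows that $\lambda\ge2^{-\Lambda}L^{-14m^2}/3$. By (1),

$$2^n<64L/\lambda\le2^\Lambda L^{17m^2}\le2^L.$$

We have $2\rho\lambda\ge\rho|I|$. So when Step 2 stops, every point of $G_{i,n}\cap I$ lies in $[y_i^-+\rho|I|,\ y_i^+-\rho|I|]$. This justifies the use of Lemma 2(b) in Step 3.

By convexity, the interval $\{\varphi\le F_H+w/2\}$ has length at least $|I|w/(4\Delta)\ge|I|/(32L)\ge2^{-n}$. It therefore meets $G_{i,n}$, and

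$$v_*\le F_H+w(n+\tfrac12). \tag{3}$$

We claim that $v(t)\ge v_*+w/2$ whenever $t$ is not a candidate. There are three cases.

- If $d_i(t)>n$, then $v(t)\ge F_H+w(n+1)$, and (3) applies.
- If $t\notin I$, then $v(t)>F_H+\Delta\ge F_H+4wL$, and (3) applies again.
- Otherwise $j=d_i(t)\le n$ and $t\in[y_i^-,y_i^+]$. By symmetry assume $t\ge y_i^0$. As $t$ is not a candidate, $t'=t-2^{-j}\ge y_i^0$. Both points lie in $I$ and $|I|\le\frac12$, so $j\ge1$ and $d_i(t')<j$. Convexity gives $\varphi(t')\le\max\{\varphi(y_i^0),\varphi(t)\}\le\varphi(t)+\gamma$. Hence $v(t)\ge v(t')+w-\gamma\ge v_*+w/2$.

Since $w/2\ge\Delta/(16L)>3\gamma$, the last assertion holds for non-candidates. A candidate satisfies $v(t)\le\sigma(t)\le v(t)+\gamma$. If it is not a child, then $v(t)>\min\sigma+3\gamma\ge v_*+3\gamma$.

In particular, a minimizer of $v$ becomes a child, and $\min\sigma\le v_*+\gamma$. By (3), the level of any child is at most

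$$v_*+6\gamma\le F_H+w(L+\tfrac12)+6\gamma\le F_H+\Delta\le\ell.$$

So its sublevel set lies in $K$ and is the set framed by Lemma 2(a). Its level lies in $[\varphi(t)+\gamma,\varphi(t)+2\gamma]$, as a node of depth $i+1$ requires. ∎

**Proposition 1.** *For every draw, the selected schedule minimizes $\Phi$ over $S$, and*

$$F^*\le\min_S\Phi\le F^*+\varepsilon. \tag{4}$$

*Proof.* The sublevel set of the root contains a ball of radius $r\varepsilon/3\ge\sqrt m\,2^{-L}$, and hence a point of $S$. By (2), that point has $\Phi\le F^*+2\Delta_1+\Delta_1/2$. This proves (4).

If the tree is abandoned, Lemma 3 gives a minimizer. Otherwise suppose that some minimizer $x^*$ of $\Phi$ is not a leaf. Take the deepest node whose subspace contains $x^*$. Let $i$ be its depth and $q$ the charge on its fixed coordinates. The value $x_i^*$ is not a child, so Lemma 4 gives

$$\Phi(x^*)\ge q+v(x_i^*)>q+v_*+3\gamma.$$

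Let $t$ minimize $v$. It is a child, and every node of depth at most $m$ has a child, so some leaf $x$ lies at or below it. The sublevel sets are nested, so $F(x)\le\varphi(t)+2\gamma$. By (2),

$$\Phi(x)\le q+v_*+2\gamma+\gamma/2<\Phi(x^*).$$

This is a contradiction. ∎

Randomness is needed only to bound the work. In the count below, the improvement of a child's frame in Step 1 is charged to its parent. The improvement of the root's frame is charged to the initialization.

**Lemma 5.** *Condition on $(s_j,w_j)_{j<i}$, which determine the nodes of depth $i$. For each such node:*

*(a) the expected number of iterations charged to it is $O(m\log^2L)$;*

*(b) it abandons the tree with probability at most $1024L\rho_0$;*

*(c) its expected number of children is at most $1+1/m$.*

*Proof.* The quantities $\lambda$ and $n$, and the points $y^\pm$ for each $\rho$, do not depend on $(s_i,w_i)$. The grid $G_{i,n}$ has a uniformly distributed shift. So the test in Step 2 fails at a given $\rho$ with probability at most

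$$8\rho\lambda2^n\le512L\rho. \tag{5}$$

The last value that can be tested is below $2\rho_0$, which gives (b).

The grids with spacing greater than $|I|$ contribute at most one candidate in total. Since $2^n|I|\le128L$, there are $O(\log L)$ other grids with $j\le n$, and each contributes at most two candidates.

Let $\rho$ now denote the last value tested. The node is charged with $O(\log(L/\rho))$ applications of Lemma 1. In each of them $\kappa\le256m^3/(\rho\delta)$ and $\theta\ge\min\{\rho,\delta/2\}$. The total is $O(m\log^2(L/\rho))$ iterations. By (5), $\log_2(1/\rho)$ exceeds $\log_2(512L)$ by an amount with a geometric tail. This gives (a).

For (c), note that a candidate with $j$ digits is also the closest point of $G_{i,j}$ on its side of $y_i^0$. Two candidates with the same digit count $j$ would thus be consecutive points of $G_{i,j}$. For $j\ge1$ this is impossible because one of two consecutive points has fewer digits. For $j=0$ it is impossible because $|I|<1$. So the candidates have distinct digit counts, and they form at most $L^2$ pairs.

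The candidates and the points $y^t$ do not depend on $w$. For each pair, $\sigma(t)-\sigma(t')$ is therefore an affine function of $w$ with nonzero integer slope. It lies in $[-4\gamma,4\gamma]$ with probability at most $8\gamma\cdot8L/\Delta=64L\delta$. The number of children is at most one plus the number of such pairs. Its expectation is at most $1+64L^3\delta\le1+1/m$. ∎

### 4.1 Convergence in Equilibrium

A *strategy* of an area is any rule for choosing its quotes. The rule may depend on the draw, on the history, and on the costs of all areas. It need not be consistent with any cost function. The area's payoff is its transfer minus its true cost at the final schedule.

**Definition 1.** Truthful quoting is an *exact ex post equilibrium* if the following holds for every cost profile satisfying the assumption and for every draw. When the other areas quote truthfully, no strategy gives an area a higher payoff than truthful quoting.

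**Theorem 1.** *Let $\varepsilon\in(0,\frac12]$.*

*(a) Truthful quoting is an exact ex post equilibrium of the mechanism.*

*(b) In this equilibrium, for every draw, the final schedule $x$ is feasible for all areas and tielines, and*

$$F(x)\le F^*+\varepsilon,\qquad D(p)\ge F^*-\varepsilon.$$

*As $\varepsilon\to0$, $x$ approaches the set of optimal schedules, and $p$ approaches the set of multipliers if that set is bounded. When both are unique, the tieline flows, boundary angles and boundary prices converge to those of the centralized DC-OPF.*

*(c) For every cost profile, the expected number of iterations in this equilibrium is*

$$O\Big(m\log\frac1{r\varepsilon}+m^2\log^2(2m)\Big).$$

*Proof.* Part (a) is proved in Section 5.2, once the transfers have been defined.

For (b), Proposition 1 gives $F(x)\le\Phi(x)\le F^*+\varepsilon$. In particular, $x$ is feasible.

Let $\hat F\le F$ and $\hat D\le D$ be the primal and dual functions formed with the $\hat f_a$, and let $\hat x$ minimize $\hat F$. We bound $\hat F(\hat x)$ using the cuts made during the initialization, as described in Appendix A.1. If that run met a zero subgradient, then $\hat F\ge F^*$ everywhere. Otherwise it removed some point $z=(1-\Delta_1)\hat x+\Delta_1b$ with $\|b\|\le r$. Since $\hat F(z)<\infty$, no feasibility cut removes $z$. It was therefore removed by a subgradient cut at a feasible point $c$, and

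$$F^*\le F(c)\le\hat F(z)\le(1-\Delta_1)\hat F(\hat x)+\Delta_1.$$

In both cases $\hat F(\hat x)\ge F^*-2\Delta_1$. Linear programming duality gives $D(p)\ge\hat D(p)=\hat F(\hat x)\ge F^*-\varepsilon$.

A closed convex function with a nonempty bounded set of minimizers has compact sublevel sets. Applying this to $F$ and to $-D$ gives the statements about limits.

For (c), the initialization takes $O(m\Lambda+m\log m)$ iterations by Lemma 1. By Lemma 5(c), the expected number of nodes at each depth is at most $(1+1/m)^m\le e$. By Lemma 5(a), the tree takes $O(m^2\log^2L)$ iterations in expectation. By Lemmas 3 and 5(b), the slow method adds at most

$$em\cdot1024L\rho_0\cdot L^{2m+2}\le1$$

to the expectation. Finally, if $\Lambda\le m^2$ then $\log L=O(\log 2m)$. If $\Lambda>m^2$, then $m\log^2L=O(\sqrt\Lambda\log^2\Lambda)=O(\Lambda)$. The bound follows in both cases. ∎

**Remark 2.** Minimizing a general convex function on a cube from values and subgradients takes $\Omega(m\log(1/\varepsilon))$ queries, even for randomized methods [14], [18]. For general convex $f_a$ and fixed $r$, the bound in (c) is thus optimal up to a constant factor once $\log(1/\varepsilon)\ge m\log^2(2m)$.

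## 5 Incentives in the Coupled Markets

### 5.1 Marginal Contributions

Let $Z_a$ be the subspace of schedules that leave unchanged the tieline flows of area $a$ and the differences between its boundary angles. The cost of area $a$ equals $f_a(0)$ throughout $Z_a$. The saving due to its participation is

$$W_a=\min_{Z_a}F-F^*\ge0.$$

By Lemma 1(b), the coordinator can find $x^{-a}\in Z_a$ with $F(x^{-a})\le\min_{Z_a}F+\varepsilon$ in $O(m\Lambda+m\log m)$ iterations. This run uses no quote from area $a$. If false quotes derail it, we set $x^{-a}=0$. As in [1], the $A$ auxiliary runs proceed in parallel with the main one.

At the final outcome $x$, area $a$ receives

$$\tau_a=\sum_{b\ne a}\big[f_b(M_bx^{-a})-f_b(M_bx)\big]+\varepsilon-\chi(x),$$

where the costs are those quoted. All areas quote their costs at $x=0$ at the outset.

### 5.2 Incentive Compatibility

*Proof of Theorem 1(a).* Fix the draw and suppose that all areas other than $a$ are truthful. Under any strategy of $a$, its net benefit from coupling is

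$$U_a=f_a(0)-f_a(M_ax)+\tau_a=F(x^{-a})+\varepsilon-\big[F(x)+\chi(x)\big]. \tag{6}$$

Area $a$ has no influence on $F(x^{-a})$. If the outcome lies in $S$, the bracket is at least $\min_S\Phi$. If the outcome is no coupling, the bracket equals $F(0)+\varepsilon$, which is at least $\min_S\Phi$ by (4). By Proposition 1, truthful quoting makes the bracket equal to $\min_S\Phi$. ∎

The proof takes no expectation over the draw, so it does not require the operators to be risk neutral.

### 5.3 Participation and Budget

Exact incentives change the VCG net benefits by at most $2\varepsilon$.

**Proposition 2.** *In the truthful equilibrium, $W_a\le U_a\le W_a+2\varepsilon$ for every draw. Suppose each area also pays a fee $R$ fixed in advance. If $R\le\min_aW_a$, no area loses from coupling. If $\sum_a(W_a-R)\le F(0)-F^*$, the coordinator's deficit is at most $(2A+1)\varepsilon$.*

*Proof.* The bounds on $U_a$ follow from (4), (6) and the choice of $x^{-a}$, and they give the statement on losses. The deficit is

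$$\sum_a(\tau_a-R)=\sum_a(U_a-R)-F(0)+F(x)\le\sum_a(W_a-R)-F(0)+F^*+(2A+1)\varepsilon.\qquad∎$$

For $R=\min_aW_a$, the second condition is the budget condition of [1, Theorem 3].

### 5.4 A Small Example

Ignoring the normalization, let $x\in[0,1]$ be the export over a single tieline. Take $f_1(x)=10\max\{x-0.26,0\}$ and $f_2(x)=-x$.

Three steps of bisection on the total marginal cost post $\frac12,\frac14,\frac38$ and return the midpoint $\frac5{16}$, where $F=0.2125$. By overstating its marginal cost at $\frac14$, area 1 moves the outcome to $\frac3{16}$, where $F=-0.1875$. Under VCG transfers this lie earns it $0.4$.

Now impose a digit charge with $s_1=0$ and $w_1=0.01$. Then $\Phi(\frac14)=-0.23$. Every schedule with four or more digits has $\Phi\ge-0.22$, and the other multiples of $\frac18$ have $\Phi\ge-0.095$. A mechanism that minimizes $\Phi$ selects $\frac14$, and by (6) neither area can profit from steering it elsewhere.

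## 6 Conclusions

We have given an iterative coupling mechanism whose convergence does not rest on an assumption of honest reporting. Honest reporting is an exact equilibrium at every accuracy and for every draw. The expected number of iterations exceeds the cutting plane bound by a term independent of the accuracy.

We have not shown that this equilibrium is unique, and on rare draws our iteration bound is exponential in $m$. We leave open whether a deterministic mechanism can combine exact incentives with a number of iterations polynomial in $m$ and $\log(1/\varepsilon)$.

## Appendix

We use two classical theorems.

- **Grünbaum [19].** A closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume.
- **Doignon [20].** If every $2^m$ or fewer members of a finite family of convex sets in $\mathbb R^m$ share a point of $\mathbb Z^m$, then all members share such a point.

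### A.1 Proof of Lemma 1

Choose coordinates in which $z=0$ and $E$ is the unit ball. Start from $P=[-\kappa,\kappa]^k$.

(b) Post the centroid $c$ of $P$. If $c\notin K$, cut $P$ with the separating inequality. If $c\in K$, take a subgradient $g$ of $h$ at $c$ and remove $\{x:\langle g,x-c\rangle>0\}$. If $g=0$, then $c$ is optimal and we stop.

By Grünbaum's theorem, $\operatorname{vol}P<\theta^k\operatorname{vol}E$ after $O(k\log(k\kappa/\theta))$ iterations. So for any $\hat x$ in the initial cube, some point of $(1-\theta)\hat x+\theta E$ has been removed. Take $\hat x$ to be a minimizer of $h$ on $K$. The removed point $x$ lies in $K$, so a subgradient cut at some $c\in K$ removed it. Thus

$$h(c)\le h(x)\le(1-\theta)\min_Kh+\theta\max_Kh.$$

Return the best posted point of $K$.

(a) Maintain a simplex $Q\subseteq K\subseteq P$, starting from $Q=\operatorname{conv}\{0,e_1,\dots,e_k\}$. Let $\beta_0,\dots,\beta_k$ be its barycentric coordinates.

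Suppose that $|\beta_j(y)|>4(k+1)$ for some $j$ and some $y\in P$. Let $c$ be the centroid of $P$ and put $c'=c+(y-c)/(k+1)$. Since $\beta_j(y)=(k+1)\beta_j(c')-k\beta_j(c)$, one of $c,c'$ has $|\beta_j|\ge2$. Post that point.

If it lies in $K$, substitute it for vertex $j$, which at least doubles $\operatorname{vol}Q$. Otherwise cut $P$. A cut at $c$ removes at least $1/e$ of the volume. A cut at $c'$ with normal $g$ removes the image of $P\cap\{\langle g,x-c\rangle\ge0\}$ under the map $x\mapsto x+(y-x)/(k+1)$. This image has at least $(k/(k+1))^k/e\ge e^{-2}$ of the volume of $P$.

The ratio $\operatorname{vol}P/\operatorname{vol}Q$ starts at $(2\kappa)^kk!$, stays at least $1$, and falls by a constant factor in each iteration. So after $O(k\log(k\kappa))$ iterations, $|\beta_j|\le4(k+1)$ on $P$ for all $j$. In the coordinates $\beta_1,\dots,\beta_k$, the simplex $Q$ contains a ball of radius $1/(2k)$, and $K$ has diameter at most $8(k+1)\sqrt k$. This gives a $32k^3$-frame. ∎

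### A.2 Proof of Lemma 2

For (a), the homothety with center $y$ and ratio $\gamma/\eta$ maps $K$ into the smaller sublevel set, by convexity of $F$.

For (b), assume by symmetry that $t\ge z_i$. The homothety with center $y^+$ and ratio $(y_i^+-t)/(y_i^+-z_i)\in[\rho,1]$ maps $K$ into itself and sends $z$ to the hyperplane $x_i=t$. Intersect the image of $z+E$ with that hyperplane.

In both cases the outer containment follows from $K\subseteq z'+2\kappa E$ for every $z'\in K$. The same constructions, applied to the Euclidean ball in place of $z+E$, give the stated radii. ∎

### A.3 Proof of Lemma 3

For each $(j_1,\dots,j_m)\in\{0,\dots,L\}^m$, minimize $F$ over the grid $\prod_iG_{i,j_i}$. Among the results, return one with the least $\Phi$. This is correct: on the grid indexed by the digit counts of a minimizer of $\Phi$, the result has no larger $F$ and no larger $\chi$.

Each grid is handled by the centerpoint method of [9]. Let $Y$ be the set of remaining grid points, initially those in $X$, so that $|Y|\le2^{mL}$. Consider the subsets of $Y$ with more than $(1-2^{-m})|Y|$ elements. Any $2^m$ of them intersect, so by Doignon's theorem their convex hulls share a grid point $c$. Every closed half-space containing $c$ holds at least $2^{-m}|Y|$ points of $Y$. Otherwise the points outside it would form one of these subsets, and its hull would miss $c$.

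Post $c$. If it is infeasible, delete the points that violate the reported inequality. If it is feasible, with subgradient $g$, record it and delete the points with $\langle g,x-c\rangle\ge0$. None of these is better than $c$.

Each iteration deletes at least a fraction $2^{-m}$ of $Y$, so $2^mmL$ iterations empty it. The total over all grids is at most $(2L+2)^mmL\le L^{2m+2}$. ∎
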